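\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Distributed Pure Differential Privacy in Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit $K$-armed bandits with distributed differential privacy (DP), where the server sees only securely aggregated messages. Chowdhury and Zhou showed that successive elimination with P\'olya noise satisfies $(\epsilon,0)$-DP in this model and has regret $O\big(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac{K\log T}{\epsilon}\big)$. We give a short proof of this theorem, for the same algorithm, that cites only Hoeffding's inequality. A rounded reward is treated as a reward, so there is no quantization error to analyze. Both the privacy and the size of the noise are read off the tail of a geometric variable. The proof gives explicit constants and works at every quantization precision, including rounding to a single bit.
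\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) algorithm learns from the feedback of its users, and differential privacy~\cite{DMNS06} limits what it can reveal about any one of them. With a trusted server, pure DP adds $O(K\log T/\epsilon)$ to the regret~\cite{SS19}, and this cost is unavoidable~\cite{SS18}. If every message must be private on its own, the regret is instead multiplied by about $1/\epsilon^2$ for small $\epsilon$~\cite{RZLS20}.

In the \emph{distributed model}, messages pass through a secure intermediary before they reach the server. Tenenbaum et al.~\cite{TKMS21} used a shuffler to obtain approximate DP for bandits. Chowdhury and Zhou~\cite{CZ23} then used secure aggregation (SecAgg)~\cite{BIK17} to obtain pure DP with the regret of a trusted server. This is their main theorem~\cite[Theorem~1]{CZ23}.\footnote{Numbering and comparisons refer to the arXiv version of June 2022. We do not treat the companion results on shuffling and R\'enyi DP.} Its proof first shows that the server recovers the \emph{realized sum} of the rewards despite rounding, noise and modular arithmetic. It then passes the resulting sub-exponential bound to a generic regret lemma, which adds the sampling error. A learner, however, needs only the \emph{mean} of each arm. This suggests a question:
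\begin{center}
\emph{How much of the analysis remains if the estimate is compared directly with the mean?}
\end{center}

\begin{table}[t]
\caption{Ingredients of the two proofs ($n=$ users per aggregation, $g=$ precision)}
\label{tab}
\centering\small
\begin{tabular}{lp{6.6cm}p{5.6cm}}
\toprule
Step & Proof in~\cite{CZ23} & This proof\\
\midrule
Rounding & Separate sub-Gaussian error, controlled by taking $g=\lceil\epsilon\sqrt n\rceil$ & No error term; any $g\ge1$\\
Noise & Cites the divisibility, privacy and tail of the discrete Laplace distribution & Derives $\prob{G\ge d}=q^d$ and uses it for both privacy and accuracy\\
Decoding & Two cases, according to underflow & One window of integers\\
Regret & Generic lemma that assumes a tail bound at all confidence levels, and $T\ge K$ & One confidence level; any $T\ge2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions.} We show that one short lemma and the usual elimination argument suffice (see Table~\ref{tab}).

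\textbf{1.} We remove the quantization analysis. After rescaling, a randomly rounded reward still lies in $[0,1]$ and has the same mean. One application of Hoeffding's inequality therefore covers sampling and rounding together.

\textbf{2.} We remove the facts about the discrete Laplace distribution. The total noise is a difference of two geometric variables, and we keep it in that form. Memorylessness gives privacy, and the geometric tail gives accuracy.

\textbf{3.} We recover the full theorem, with explicit constants and for every precision (Theorem~\ref{thm:main}). Several optimal arms are allowed.

\textbf{Related work.} The algorithm and the regret rate are due to~\cite{CZ23}. Mean-preserving rounding is a known device in bandits~\cite{AG12}. Appendix~\ref{app:related} credits the other ingredients.

\section{Preliminaries}

This section fixes the learning model and the privacy notion. Throughout, $T\ge 2$ is the horizon, $\log$ is the natural logarithm, and $L:=\log(2T)$.

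\textbf{Rewards and Regret.} In each of $T$ rounds a new user pulls an arm $a\in[K]$ chosen by the server. She receives an independent reward from a distribution on $[0,1]$ that depends only on $a$ and has mean $\mu_a$. Let $\Delta_a:=\max_{a'}\mu_{a'}-\mu_a$, and call $a$ \emph{optimal} if $\Delta_a=0$. If arm $a$ is pulled $N_a(T)$ times, the regret is $\mathrm{Reg}(T):=\sum_a\Delta_aN_a(T)\le T$.

\textbf{Privacy.} Two datasets are \emph{neighbors} if they differ only in the reward of one user. Users report in disjoint groups. For each group, SecAgg takes one message in $\{0,\dots,m-1\}$ per user and reveals only their sum modulo $m$. As in~\cite{CZ23}, it is an ideal black box.

\begin{definition}[Distributed Pure DP]
A mechanism $M$ is $(\epsilon,0)$-DP if $\prob{M(D)\in E}\le e^{\epsilon}\,\prob{M(D')\in E}$ for all neighbors $D,D'$ and all events $E$. A bandit algorithm is $(\epsilon,0)$-DP in the distributed model if the sequence of all its SecAgg outputs is $(\epsilon,0)$-DP.
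\end{definition}

We use the following result without proof.

\begin{fact}[Hoeffding's Inequality~\cite{H63}]\label{fact:hoeffding}
If $X_1,\dots,X_n\in[0,1]$ are independent with mean $\mu$, then $\prob{|\frac1n\sum_iX_i-\mu|>t}\le2e^{-2nt^2}$ for all $t>0$.
\end{fact}

\section{The Algorithm for Private Bandits}\label{sec:alg}

This section restates Algorithms~1--3 of~\cite{CZ23}, with SecAgg and P\'olya noise.

\subsection{Successive Elimination in Batches}

Start with the active set $\Phi(1)=[K]$. In batch $b=1,2,\dots$, go through the arms $a\in\Phi(b)$ in order. A group of $n=2^b$ new users pulls $a$, and the protocol below turns their rewards into an estimate $\hat\mu_a(b)$. Then, with a confidence radius $\beta(b)$ that may depend on $b$ and $\Phi(b)$, set
\begin{equation}\label{eq:elim}
\Phi(b+1)=\Big\{a\in\Phi(b):\ \hat\mu_a(b)\ge\max_{a'\in\Phi(b)}\hat\mu_{a'}(b)-2\beta(b)\Big\}.
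\end{equation}
The algorithm halts at the $T$-th pull, and the group in progress releases nothing. We call batch $b$ \emph{complete} if step~\eqref{eq:elim} is reached, and then say that the arms in $\Phi(b+1)$ \emph{survive} it. Whether a batch will be complete is known when it starts. A complete batch has $|\Phi(b)|\,2^b\le T$.

\subsection{Distributed Protocol via P\'olya Noise}

\begin{definition}[P\'olya Distribution]
For $r>0$ and $q\in(0,1)$, the distribution $\textbf{P\'olya}(r,q)$ puts mass $\frac{\Gamma(j+r)}{j!\,\Gamma(r)}q^j(1-q)^r$ on $j=0,1,\dots$. By the binomial series, its generating function is $\big(\frac{1-q}{1-qz}\big)^r$.
\end{definition}

The protocol $\cP=(\cR,\cS,\cA)$ acts on rewards $x_1,\dots,x_n\in[0,1]$. It has positive integer parameters $g$ and $\tau$, which may depend on $b$. Put $m=ng+2\tau+1$ and $q=e^{-\epsilon/g}$. All draws below use fresh randomness.
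\begin{itemize}
\item \emph{Randomizer $\cR$.} User $i$ rounds her reward to $\hat x_i=\lfloor gx_i\rfloor+\textbf{Ber}(gx_i-\lfloor gx_i\rfloor)$, so that $\hat x_i\in\{0,\dots,g\}$ and $\ex{\hat x_i\mid x_i}=gx_i$. She draws $\gamma_i^+,\gamma_i^-\sim\textbf{P\'olya}(1/n,q)$ and sends $(\hat x_i+\gamma_i^+-\gamma_i^-)\bmod m$.
\item \emph{SecAgg $\cS$.} The server receives $\hat y$, the sum of the messages modulo $m$.
\item \emph{Analyzer $\cA$.} The server finds the unique integer $w\equiv\hat y\pmod m$ in the \emph{window} $\{-\tau,\dots,ng+\tau\}$. (That is, it subtracts $m$ when $\hat y>ng+\tau$.) Its estimate of the mean is $\hat\mu=w/(ng)$.
\end{itemize}

\section{Achieving Pure DP at Any Precision}

In this section we state the theorem and check that it contains the original one. The proof is in Appendices~\ref{app:lemma} and~\ref{app:thm}. Define
\[
\rho(n):=\sqrt{\frac{L}{2n}}+\frac{L}{\epsilon n}.
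\]

\begin{theorem}[Pure DP via SecAgg]\label{thm:main}
Let $\epsilon>0$ and $C\ge1$. In each batch take any integers $g\ge1$ and $\tau\ge gL/\epsilon$. Suppose that $\rho(2^b)\le\beta(b)\le C\rho(2^b)$ in each complete batch. Then the algorithm of Section~\ref{sec:alg} is $(\epsilon,0)$-DP in the distributed model, and
\[
\ex{\mathrm{Reg}(T)}\le38\,C^2\sum_{a:\Delta_a>0}\left(\frac{\log(2T)}{\Delta_a}+\frac{\log(2T)}{\epsilon}\right).
\]
\end{theorem}

\textbf{Theorem~\ref{thm:main} contains the original statement.} Theorem~1 of~\cite{CZ23} takes $g=\lceil\epsilon\sqrt n\rceil$, $\tau=\lceil gL/\epsilon\rceil$ and, up to an unspecified constant,
\[
\beta(b)=\sqrt{\frac{L_b}{2n}}+\frac{2L_b}{\epsilon n},\qquad L_b:=\log\big(|\Phi(b)|\,b^2\,T\big).
\]
When only one arm is active, the radius has no effect and may be replaced by $\rho(n)$. In any other complete batch, $2\le|\Phi(b)|b^2\le|\Phi(b)|2^{b+1}\le2T$, so $L\le L_b\le2L$. Theorem~\ref{thm:main} thus applies with $C=4$, or with $C=4c$ if the radius is scaled by $c\ge1$. It gives the regret $O\big(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac{K\log T}{\epsilon}\big)$ for every $\epsilon>0$.

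\textbf{Communication.} Each user sends $\lceil\log_2m\rceil$ bits to $\cS$. Since $g=1$ is allowed, the modulus $m=n+2\lceil L/\epsilon\rceil+1$ suffices. The original parameters have $m>\epsilon n^{3/2}$.

\section{Key Techniques: Overview}

Everything we need about the protocol is in the following lemma.

\begin{lemma}[One group]\label{lem:group}
Run $\cP$ on $n$ users with integers $g\ge1$ and $\tau\ge gL/\epsilon$. Then $\hat y$ is $(\epsilon,0)$-DP. If the rewards are i.i.d.\ with mean $\mu$, then $\prob{|\hat\mu-\mu|>\rho(n)}\le2/T$.
\end{lemma}

\textbf{Privacy.} The total noise is $G^+-G^-$ for independent geometric variables $G^\pm$. One user can shift the rounded sum by at most $g$. Conditioning one of $G^\pm$ on an event of probability at least $e^{-\epsilon}$ produces the same shift.

\textbf{Regret.} Rounding can move the realized sum by order $\sqrt n/g$, which is why private summation~\cite{BBGN20} uses a large $g$. For estimating $\mu$ this does not matter, because Hoeffding's inequality gives the same bound for $\hat x_i/g$ as for $x_i$. The noise has scale $g/\epsilon$ and is divided by $ng$, so $g$ cancels there too.

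\begin{remark}[One confidence level]
The union bound in the generic lemma of~\cite{CZ23} calls for failure probabilities of order $1/(T|\Phi(b)|b^2)$. The noise bound is verified there only at the level of order $1/T$ for which $\tau$ was chosen. We avoid this mismatch by using the level $2/T$ throughout. There are at most $\log_2T$ complete batches, so failures cost only $O(\log T)$ per suboptimal arm.
\end{remark}

\section{Conclusion}

The optimal regret of distributed pure DP follows from Hoeffding's inequality for rounded rewards and the tail of a geometric variable. The precision of the encoding affects neither the privacy guarantee nor the regret bound.

\appendix

\section{Other Related Work}\label{app:related}

\textbf{Bandits.} Our elimination argument is the standard one~\cite{EMM06}, used with private batches in~\cite{SS19,TKMS21,CZ23}. We adjust its union bound to handle ties at a single confidence level. Agrawal and Goyal~\cite{AG12} replace a bounded reward by a Bernoulli variable with the same mean, and Ren et al.~\cite{RZLS20} use a similar conversion for local DP. Our observation is that the encoder of~\cite{CZ23} is already such a conversion, at every precision. More recent work~\cite{AWH25} obtains sharper bounds for Bernoulli rewards with a trusted server. We know of no proof for the SecAgg algorithm other than that of~\cite{CZ23}.

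\textbf{Private Summation.} P\'olya noise shares come from~\cite{GX17}, and the protocol of~\cite{CZ23} builds on~\cite{BBGN20,CY21}. The privacy part of Lemma~\ref{lem:group} is the known guarantee of the geometric mechanism~\cite{GRS12}, which we reprove. Writing its noise as a difference of geometric variables is classical~\cite{IK06}, and~\cite{CZ23} use this in their appendix on the local model. Absorbing a shift by memorylessness is familiar from the analysis of perturbed leaders~\cite{KV05}.

\section{Proof of Lemma~\ref{lem:group}}\label{app:lemma}

\begin{proof}
Let $S=\sum_i\hat x_i$, $G^\pm=\sum_i\gamma_i^\pm$ and $Z=G^+-G^-$. Then $S,G^+,G^-$ are independent, and $\hat y=(S+Z)\bmod m$. Multiplying $n$ P\'olya generating functions gives $\frac{1-q}{1-qz}$. So $G^+$ and $G^-$ are geometric:
\begin{equation}\label{eq:geo}
\prob{G^\pm\ge d}=q^d=e^{-\epsilon d/g},\qquad d=0,1,2,\dots
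\end{equation}

\underline{Privacy}: Let $d\in\{0,\dots,g\}$. By~\eqref{eq:geo}, the event $G^+\ge d$ has probability at least $e^{-\epsilon}$, and the law of $G^+$ given this event is the unconditional law of $G^++d$. The same holds for $G^-$. Hence, for every $s\in\mathbb Z$, every $E\subseteq\mathbb Z$ and either sign,
\[
\prob{s+Z\in E}\ge e^{-\epsilon}\,\prob{s\pm d+Z\in E}.
\]
For two neighboring datasets, round the common rewards identically. The two values of $S$ then differ by at most $g$. Averaging the inequality over the rounding shows that $S+Z$ is $(\epsilon,0)$-DP, and therefore so is its residue $\hat y$.

\underline{Accuracy}: The variables $\hat x_i/g$ are i.i.d.\ in $[0,1]$ with mean $\mu$. By Fact~\ref{fact:hoeffding} and~\eqref{eq:geo},
\[
\prob{\Big|\frac{S}{ng}-\mu\Big|>\sqrt{\frac L{2n}}}\le2e^{-L},\qquad
\prob{G^\pm>\frac{gL}{\epsilon}}\le e^{-L}.
\]
With probability at least $1-4e^{-L}=1-2/T$, none of these three events occurs. In that case $|Z|\le gL/\epsilon\le\tau$. Since $0\le S\le ng$, the integer $S+Z$ lies in the window and so equals $w$. Thus $\hat\mu=\frac{S}{ng}+\frac{Z}{ng}$ is within $\rho(n)$ of $\mu$.
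\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
\underline{Privacy}: The probability of a sequence of SecAgg outputs is the product of the conditional probabilities of its entries. The earlier entries determine the users and the parameters of the next group. The groups are disjoint, so changing one user's reward changes at most one factor. By Lemma~\ref{lem:group}, that factor changes by a ratio of at most $e^\epsilon$.

\underline{Regret}: Let $k$ be the number of suboptimal arms. We may assume $k\ge1$. At the start of each complete batch, \emph{mark} all active suboptimal arms and the first active optimal arm, if there is one. Let $\cE$ be the event that $|\hat\mu_a(b)-\mu_a|\le\beta(b)$ whenever $a$ is marked in batch $b$. Apply Lemma~\ref{lem:group} conditionally on the history before each batch. At most $k+1$ arms are marked in each of at most $\log_2T$ batches, so the complement of $\cE$ contributes at most
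\begin{equation}\label{eq:bad}
T\cdot\prob{\cE^c}\le2(k+1)\log_2T\le6kL\le6\sum_{a:\Delta_a>0}\frac L{\Delta_a}
\end{equation}
to the expected regret.

Now assume $\cE$. If an optimal arm $a^*$ is marked in batch $b$, then every active suboptimal arm $a$ satisfies
\[
\hat\mu_a(b)\le\hat\mu_{a^*}(b)+2\beta(b)-\Delta_a.
\]
By~\eqref{eq:elim}, such an arm survives only if $\Delta_a\le4\beta(b)$. The same inequality shows that $a^*$ survives if the largest estimate belongs to a suboptimal arm. Otherwise the largest estimate belongs to an optimal arm, and that arm survives. By induction, an optimal arm is marked in every complete batch.

Fix a suboptimal arm $a$. Let $b$ be the last batch it survives, with $b=0$ if there is none, and let $n=2^b$. Then $N_a(T)\le2+4+\dots+2^{b+1}<4n$. Also $\Delta_a\le4C\rho(n)$; for $b=0$ this holds because $\rho(1)>1/4$. Multiplying by $n$ and using the AM--GM inequality,
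\[
n\Delta_a\le\sqrt{8C^2nL}+\frac{4CL}{\epsilon}\le\frac{n\Delta_a}{2}+\frac{4C^2L}{\Delta_a}+\frac{4CL}{\epsilon}.
\]
Hence $\Delta_aN_a(T)\le4n\Delta_a\le32C^2\,(L/\Delta_a+L/\epsilon)$ on $\cE$. Summing over the suboptimal arms and adding~\eqref{eq:bad} proves the theorem.
\end{proof}

\end{document}
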